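# Three Ways to Revise a Ranking: Neutral and Independent AGM Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study operators that revise a ranking of any finite set of items by any consistent Boolean combination of comparisons. We require the AGM postulates, neutrality between items, and independence from items whose place is fixed by the new information. Our main result is a trichotomy: every such operator either agrees, on partial-order inputs, with one of two greedy procedures, or always chooses among the rankings that reverse the fewest comparisons. On partial-order inputs, the two greedy procedures are the only cases guided by a strict ranking of comparisons and, unless P = NP, the only tractable ones. We then widen the class of initial preferences. If ties are allowed, every operator satisfying the postulates is NP-hard. If all strict partial orders are allowed, exactly one operator remains. Restricting neutrality there to items of the same kind yields precisely the operators that minimize a sum of weights on comparisons, taken in an ordered group.

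## 1 Introduction

An agent that ranks its options will sometimes be told, by a user or by a norm, that some of its comparisons are wrong. Since preferences are transitive, accepting the correction may force it to abandon other comparisons too, and there is usually a choice about which.

The AGM theory of belief change (Alchourrón, Gärdenfors, and Makinson 1985) says when such choices are coherent, but it allows them to follow almost any ordering of the possible outcomes. Models of preference change have therefore had to supply a notion of minimal change from outside. One proposal is to count the comparisons that are lost. Another, developed by Haret and Wallner (2021) from a suggestion of Sen (1977), is to rank the comparisons and hold on to the more important ones.

**Example 1.** The initial ranking is $12345$, best item first. The agent learns that $5$ is better than $2$ and $3$, and that $3$ and $4$ are better than $1$. If it keeps its best item as high as possible, then its second best, and so on, it arrives at $53412$. If it keeps its worst item as low as possible, and so on, it arrives at $45231$. Each of these reverses eight comparisons. If it reverses as few comparisons as possible, namely seven, it arrives at $52341$.

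These look like three policies out of many. We show that, under two qualitative assumptions added to the AGM postulates, they are the only ones, up to tie-breaking in the third. The first assumption, *neutrality*, is that the names of the items do not matter. The second, *independence*, is that an item whose place is completely fixed by the new information does not affect the order of the others.

**Contributions.** Our operators are defined on all finite sets of items and accept any consistent Boolean combination of comparisons. For neutral and independent AGM operators we prove the following.

- An operator revising rankings either follows one of the first two policies of Example 1 on all partial-order inputs, or minimizes the number of reversed comparisons on all inputs (Theorem 1).
- On partial-order inputs, it is guided by a strict ranking of comparisons exactly in the first two cases. These are tractable, while the third is NP-hard however ties are broken (Theorem 2). So, if P ≠ NP, an efficient agent obeying the postulates must behave as if it ranked its comparisons.
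- If initial preferences may have ties, every operator is NP-hard (Theorem 3).
- If they may be arbitrary strict partial orders, only counting remains. With neutrality restricted to items of the same kind, the operators are exactly those that add up weights on comparisons (Theorem 4). This also holds for operators that accept only partial-order inputs, provided they minimize a total preorder.

The last result addresses both extensions that Haret and Wallner leave open: revising partial orders, and giving a role to all comparisons rather than only adjacent ones.

**Related work.** Preference change has been connected to belief change by Hansson (1995) and Grüne-Yanoff and Hansson (2009), and concrete mechanisms appear in Chomicki and Song (2005) and Ma, Benferhat, and Liu (2012). Our starting point is Haret and Wallner (2021). We borrow their addition procedure, which resembles the ranked pairs rule (Tideman 1987), and their way of forcing a choice between two comparisons. We do not rely on their representation theorems, for a reason given in Section 4.

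Counting reversed comparisons is the distance of Kemeny (1959), and is the analogue of Dalal's (1988) revision operator. The characterizations of it that we know start from a numerical distance with an additivity axiom (Kemeny 1959; Can and Storcken 2013), or concern the associated voting rule (Young and Levenglick 1978). We assume neither numbers nor voters. Our independence postulate is a relative of Young's (1988) local independence, but it also covers items in the middle of a ranking. Orders on rankings are studied as hyper-preferences (Lainé, Ozkes, and Sanver 2016; Laffond, Lainé, and Sanver 2020) and as monomial orders (Dotsenko and Khoroshkin 2013). We know of no classification like ours in either setting.

The result closest in shape is that of Deschamps and Gevers (1978), where separability leads to lexicographic or utilitarian orders on vectors of utilities. Unlike the coordinates of a vector, comparisons cannot be varied independently, and this is the obstacle our proof has to get around. Measuring against copies of a unit, and deriving weights from a cancellation condition, are ideas from measurement theory (Scott 1964; Krantz et al. 1971).

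**Outline.** Section 2 fixes notation, Section 3 describes the three methods, and Section 4 gives the postulates. Section 5 contains the main argument, and Section 6 derives the trichotomy and its consequences. Section 7 treats partial orders, and Section 8 concludes.

## 2 Preliminaries

We assume an infinite supply of items, and $V$ always denotes a finite set of them. A *strict partial order (spo)* on $V$ is a transitive and irreflexive relation. Its elements are *comparisons*, with $(a,b)$ meaning that $a$ is better than, or above, $b$. Transitive closure is written $^+$.

A *ranking* is a linear spo, written as a word from best to worst. It *keeps* $(a,b)$ if $a$ precedes $b$, and *drops* it otherwise. For an spo $o$, we write $[o]$ for the set of rankings that keep all its comparisons. The number of comparisons of an spo $\pi$ dropped by a ranking $u$ is $\mathrm{inv}_\pi(u)$.

An *input* on $V$ is a nonempty set $\mu$ of rankings of $V$, i.e., the set of models of a consistent Boolean combination of comparisons. An *spo input* is one of the form $[o]$, and we write it simply as $o$. An item $x$ is *settled* in $\mu$ if the same set of items precedes $x$ in every ranking of $\mu$. We write $u-x$, $\pi-x$ and $\mu-x$ for the result of deleting $x$.

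An *operator* $\triangleright$ maps a *prior* $\pi$, which is an spo on some $V$, and an input $\mu$ on $V$ to a set $\pi\triangleright\mu$ of rankings of $V$. Until Section 7, the priors are all rankings of all finite sets. The *entailment problem* for $\triangleright$ asks, given $\pi$, an spo $o$ and items $a,b$, whether every ranking in $\pi\triangleright o$ keeps $(a,b)$. Hardness always refers to polynomial-time Turing reductions.

The *mirror image* of an operator reverses the prior and the input, applies the operator, and reverses the result.

## 3 Three Methods for Revising a Ranking

*Promotion* revises a ranking $\pi$ by an spo $o$ recursively. Let $t$ be the best item of $\pi$, let $A$ be the set of items that $o$ places above $t$, and let $C=V\setminus(A\cup\{t\})$. The result is
$$\mathrm{pro}(V)=\mathrm{pro}(A)\;t\;\mathrm{pro}(C),$$
where the recursive calls use the restrictions of $\pi$ and $o$. *Demotion* is the mirror image of promotion. The *Kemeny operator* returns all rankings in the input that minimize $\mathrm{inv}_\pi$. These are the three policies of Example 1. The first two run in polynomial time and return a single ranking, so they can be iterated.

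The first two can also be described through preferences over comparisons. Fix a strict ranking of all the comparisons of $\pi$. The *addition procedure* starts from $o$, goes through the comparisons in this order, adds each one that creates no cycle, and takes the transitive closure. A relation extends to a ranking exactly when it is acyclic. The outcome is therefore the *lexicographically best* member of $[o]$, where $u$ beats $v$ if $u$ keeps the first comparison on which they disagree.

An operator is *guided by comparisons* if every $\pi$ has a strict ranking of its comparisons such that, for every spo $o$, the set $\pi\triangleright o$ consists of the outcome of this procedure.

**Lemma 1.** *For $\pi=12\cdots n$, promotion is the addition procedure that treats the comparisons $(i,j)$ by increasing $i$, and then by increasing $j$.*

*Proof.* Among the comparisons $(1,j)$, the procedure accepts exactly those with $j\in C$, since a cycle would need a path in $o$ from $j$ to $1$. The order obtained puts $A$ above $1$ above $C$, and agrees with $o$ inside $A$ and inside $C$. The comparisons still open lie inside $A$ or inside $C$, and the two groups do not interact. The claim follows by induction. ∎

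We extend promotion to all inputs by choosing the lexicographically best member for this ranking of comparisons. Demotion is extended by taking the mirror image.

## 4 Postulates for Revising Preferences

The postulates apply to every prior $\pi$ and all inputs $\mu,\nu$ on the same set of items.

- **(R1)** $\emptyset\neq\pi\triangleright\mu\subseteq\mu$.
- **(R2)** If $[\pi]\cap\mu\neq\emptyset$, then $\pi\triangleright\mu=[\pi]\cap\mu$.
- **(R3)** If $\nu\subseteq\mu$ and $(\pi\triangleright\mu)\cap\nu\neq\emptyset$, then $\pi\triangleright\nu=(\pi\triangleright\mu)\cap\nu$.
- **(R4)** $f(\pi)\triangleright f(\mu)=f(\pi\triangleright\mu)$ for every injective renaming $f$ of the items.
- **(R5)** If $x$ is settled in $\mu$, then $(\pi\triangleright\mu)-x=(\pi-x)\triangleright(\mu-x)$.

Postulates R1–R3 are the AGM postulates for consistent inputs, stated for sets of models. Postulate R4 is neutrality: revision uses no information beyond the prior and the input. Postulate R5 is independence. If the input already decides every comparison involving $x$, then nothing about $x$ is at stake, and $x$ should not influence what is.

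Postulate R3 says nothing when $\nu$ contradicts the earlier result. Haret and Wallner constrain this case too, and the following example shows why we do not.

**Example 2.** The postulates in the arXiv version of Haret and Wallner (2021) concern spo-valued operators. By their P1, the result is generated by $o$ and some adjacent comparisons of $\pi$. By P2, it contains those lying on no cycle of $\pi\cup o$. Their P3 requires $\pi\triangleright(o_1\cup o_2)^+\subseteq((\pi\triangleright o_1)\cup o_2)^+$, and P4 requires the converse when the right side is an spo. The last two apply to *coordinated* pairs. A pair is coordinated, in particular, if all adjacent comparisons left open by $(o_1\cup o_2)^+$ can be added to it together.

Take $\pi=123$, $o=\{(3,1)\}$ and $o'=\{(3,2)\}$, which are coordinated in either order. P1 and P2 give $\pi\triangleright o'=\{(3,2),(1,2)\}$. By P4, $(1,2)\in\pi\triangleright(o\cup o')$, so by P3, $(1,2)\in((\pi\triangleright o)\cup o')^+$. Of the three values $312$, $231$ and $o$ that P1 allows for $\pi\triangleright o$, only $312$ has this property. The same argument with $o'=\{(2,1)\}$ forces $231$. Those postulates are thus jointly unsatisfiable on three items.

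A *faithful assignment* gives each prior $\pi$ a total preorder $\preceq_\pi$ on rankings whose minimal elements are exactly $[\pi]$. It *induces* the operator that returns the $\preceq_\pi$-minimal members of the input. We write $\prec$ and $\sim$ for the strict and symmetric parts. The first half of the next lemma is the theorem of Katsuno and Mendelzon (1991).

**Lemma 2.** *An operator satisfies R1–R3 if and only if it is induced by a faithful assignment. It then satisfies R5 if and only if, whenever $x$ is settled in $\{u,v\}$,*
$$u\preceq_\pi v\iff u-x\preceq_{\pi-x}v-x.$$

*Proof.* Assume R1–R3, and let $u\preceq_\pi v$ mean $u\in\pi\triangleright\{u,v\}$. If $u\in\pi\triangleright\mu$ and $v\in\mu$, then R3 gives $u\preceq_\pi v$, strictly if and only if $v\notin\pi\triangleright\mu$. Suppose $u\preceq_\pi v\preceq_\pi z$, and revise by $\{u,v,z\}$. If $z$ is chosen then so is $v$, and if $v$ is chosen then so is $u$. Hence $u$ is chosen and $u\preceq_\pi z$. Faithfulness follows from R2, and the converse is immediate. The second claim holds because deleting a settled item is injective on the input. ∎

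**Proposition 1.** *Promotion, demotion and the Kemeny operator satisfy R1–R5.*

*Proof.* Each is induced by a faithful assignment defined without reference to names. Each compares $u$ and $v$ only through the comparisons on which they disagree. None of these involves a settled item, and deleting an item does not change their relative priority. ∎

## 5 Trading Comparisons

In this section $\triangleright$ satisfies R1–R5. By R4 we may take the items to be rational numbers and the prior to be their increasing order. We then have a single relation $\preceq$, comparing words made of the same distinct letters, which depends only on the relative order of the letters. We omit the subscript $\pi$. From R2 and Lemma 2 we have:

- **(F1)** $ab\prec ba$ whenever $a<b$.
- **(F2)** If $u,u'$ have the same letters, $v,v'$ have the same letters, and $x$ is a word of new letters, then $uxv\preceq u'xv'$ if and only if $uv\preceq u'v'$.

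The words in F2 may be empty. In particular, any relation between two words can be applied inside a longer word.

A *cell* is a pair of adjacent letters. It is *off* if they are in increasing order, and *on* otherwise. A word $u$ can be sorted by switching off $\mathrm{inv}(u)$ cells in succession.

A *row* is a concatenation of cells in which both letters of each cell are larger than all letters to the right of that cell. We write rows as bit strings, with $\mathtt 1$ for on and $\mathtt 0$ for off. Thus $\mathtt{10}$ stands for $4312$, and $\mathtt{01}$ for $3421$. By F2, positions where two rows agree can be ignored when comparing them.

We will use rows to measure the cost of a ranking. This takes two properties.

- **(Trade)** Suppose a word contains two disjoint cells, and both letters of the left cell exceed both letters of the right cell. Then the word with the left cell on and the right cell off is $\preceq$ the word with the left cell off and the right cell on.
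- **(Bound)** $\mathtt 0^M\mathtt 1\preceq\mathtt 1^M\mathtt 0$ for some $M\ge1$.

Trade says that cells on the right cost at least as much as cells on the left. Bound says that they do not cost infinitely more.

**Lemma 3.** *If $312\preceq231$, then Trade holds. If $312\sim231$, it holds with $\sim$.*

*Proof.* By F2 we may delete all letters outside the two cells. Applying the hypothesis to the last three letters and then to the first three gives $4312\preceq4231\preceq3421$, and likewise with $\sim$. ∎

The next lemma shows that a single departure from promotion, on any input, is enough to give Bound.

**Lemma 4.** *If Trade holds and $\triangleright$ differs from promotion on some prior and spo input, then Bound holds.*

*Proof.* Take $u\in\pi\triangleright o$ different from the result of promotion.

*Step 1.* We claim that any member of $[o]$ other than the result of promotion has a contiguous subword $y\,p\,w$ with the following properties: $y$ and $w$ are letters with $w<y$; all letters of the word $p$ exceed $y$; and $o$ places $y$ above no letter of $pw$.

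Let $t$, $A$ and $C$ be as in the definition of promotion. If no item of $C$ precedes $t$, the ranking has the form $u_1tu_2$, with $u_1$ ranking $A$ and $u_2$ ranking $C$. One of these differs from the corresponding result of promotion, and we use induction. Otherwise, let $y$ be the last item of $C$ before $t$. The letters after $y$, up to and including $t$, lie in $A\cup\{t\}$. Since $y\notin A$, the spo $o$ places $y$ above none of them. Let $w$ be the first of them that is smaller than $y$, which exists because $t<y$. This proves the claim.

Apply the claim to $u$. Moving $y$ directly behind $w$ gives another member of $[o]$. Since $u$ is minimal in $[o]$, F2 yields
$$y\,p\,w\preceq p\,w\,y.\tag{1}$$
Write $p=p_1\cdots p_m$. By F1 we have $m\geq1$.

*Step 2.* All the comparisons traded in (1) involve $y$. We now derive a trade between disjoint sets of letters. Let $p'$ be a word in the same relative order as $p$, with all its letters larger than those of $p$. Since $y<p_i$, neutrality turns (1) into $p_i\,p'y\preceq p'y\,p_i$. Applying this for $i=m,\dots,1$ gives $p\,p'y\preceq p'y\,p$. Using (1) once more,
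$$p\,p'\,y\,w\;\preceq\;p'\,y\,p\,w\;\preceq\;p'\,p\,w\,y.\tag{2}$$

*Step 3.* Let $M=m^2$. In the first and last words of (2), insert the row $\mathtt 0^M$ before the final two letters, using letters between $y$ and the smallest letter of $p$. Together with the final cell these form a row, and F2 gives
$$pp'\,\mathtt 0^M\mathtt 1\preceq p'p\,\mathtt 0^M\mathtt 0.$$
The word $p'p$ is turned into $pp'$ by switching off $M$ cells in succession. Pair each of these switches with switching on one of the inserted cells. By Trade,
$$p'p\,\mathtt 0^M\mathtt 0\preceq pp'\,\mathtt 1^M\mathtt 0.$$
Combining the two relations and deleting $pp'$ gives Bound. ∎

Bound allows any finite exchange rate between cells. We show next that the rate must be one, since any gain could be repeated until it exceeded the bound.

**Lemma 5.** *If Trade and Bound hold, then $\mathrm{inv}(u)<\mathrm{inv}(v)$ implies $u\prec v$.*

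*Proof.* We first show that, for every $k\ge0$,
$$\mathtt 0^{k+1}\mathtt 1^k\prec\mathtt 1^{k+1}\mathtt 0^k.\tag{3}$$
For $k=0$ this is F1. Suppose that it fails for some $k\ge1$. By totality and F2, switching off $k$ cells of a row and switching on $k+1$ cells to the left of them then always gives a row that is $\preceq$ the original.

Take a sufficiently long row $s_0$ in which only the $k$ rightmost cells are on. Obtain $s_{i+1}$ from $s_i$ by switching off any $k$ cells that are on, and switching on $k+1$ cells to the left of all cells used so far. Then $s_i\preceq s_0$ for all $i$. For $i\geq1$, the row $s_i$ has $k+i$ cells on, all to the left of those in $s_0$.

Choose $i\ge1$ with $k+i=kM+1$. Starting from $s_0$, use Bound to replace each of its $k$ cells by $M$ of the cells that are on in $s_i$. Then switch on the one remaining cell of $s_i$. By F1 we get $s_0\prec s_i$, a contradiction. This proves (3).

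Now let $k=\mathrm{inv}(u)<\mathrm{inv}(v)$, and let $e$ be the sorted word on the same letters. Attach a row of $k+1$ cells with larger letters on the left, and a row of $k$ cells with smaller letters on the right. Then
$$\mathtt 0^{k+1}\,u\,\mathtt 0^k\;\preceq\;\mathtt 0^{k+1}\,e\,\mathtt 1^k\;\prec\;\mathtt 1^{k+1}\,e\,\mathtt 0^k\;\preceq\;\mathtt 0^{k+1}\,v\,\mathtt 0^k.$$
For the first relation, sort $u$, and apply Trade by pairing each switch with switching on a cell on the right. The second is (3) together with F2. For the third, build $v$ from $e$ by switching on $\mathrm{inv}(v)\ge k+1$ cells in succession. Pair each of the first $k+1$ switches with switching off a cell on the left and apply Trade, and apply F1 to any further switches. Deleting the two rows gives $u\prec v$. ∎

## 6 Characterizing the Revision of Rankings

We can now state the main result.

**Theorem 1.** *Let $\triangleright$ be defined on all rankings of finite sets and all inputs, and satisfy R1–R5. Exactly one of the following holds.*

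1. *On all spo inputs, $\triangleright$ is promotion.*
2. *On all spo inputs, $\triangleright$ is demotion.*
3. *For all $\pi$ and $\mu$, every ranking in $\pi\triangleright\mu$ minimizes $\mathrm{inv}_\pi$ over $\mu$.*

*Proof.* Example 1 shows that the cases are mutually exclusive. Taking the mirror image preserves the postulates and case 3, exchanges cases 1 and 2, and exchanges the roles of $312$ and $231$. By totality we may therefore assume $312\preceq231$, so Trade holds by Lemma 3. If case 1 fails, Lemma 4 gives Bound, and Lemma 5 gives case 3. ∎

All three cases occur, by Proposition 1. The theorem also gives a purely ordinal characterization of the Kemeny operator, as the one that favors neither the top nor the bottom of a ranking.

**Corollary 1.** *Among the operators of Theorem 1, the Kemeny operator is the only one equal to its own mirror image.*

*Proof.* The Kemeny operator has this symmetry. Any operator that has it falls under case 3 and satisfies $312\sim231$. If $\mathrm{inv}(u)=\mathrm{inv}(v)=k$, then Lemma 3 gives $u\,\mathtt 0^k\sim e\,\mathtt 1^k\sim v\,\mathtt 0^k$, where $e$ is the sorted word. So $u\sim v$, and all minimizers are returned. ∎

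We turn to the question of when revision is guided by comparisons, and at what computational cost. We first note that deciding entailment suffices for finding a result.

**Lemma 6.** *Under R1 and R3, a member of $\pi\triangleright o$ can be found in polynomial time with an oracle for entailment.*

*Proof.* Go through all pairs of items $a,b$. Add $(a,b)$ to the current input if it is entailed, add $(b,a)$ otherwise, and close transitively. Some currently chosen ranking keeps the added comparison. So the new input is an spo and, by R3, the new result is a subset of the old one. At the end the input is a single ranking. ∎

An operator *ignores unmentioned items* if $(\pi\triangleright o)-x=(\pi-x)\triangleright(o-x)$ whenever $x$ occurs in no comparison of the spo $o$.

**Theorem 2.** *For an operator as in Theorem 1, the following are equivalent.*

- *(a) It is promotion on all spo inputs, or demotion on all spo inputs.*
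- *(b) It is guided by comparisons.*
- *(c) It ignores unmentioned items.*

*If these hold, its entailment problem is in P. Otherwise it is NP-hard.*

*Proof.* Assume (a), and by symmetry consider promotion. Entailment is in P, and (b) is Lemma 1. For (c), an unmentioned item is either $t$, in which case it is simply placed first, or it lies in $C$, and we use induction.

If (a) fails, we are in case 3 of Theorem 1. We show that (b) and (c) fail and that entailment is hard.

For (b), take $\pi=12345$ with any strict ranking of its comparisons. Consider the first of $(1,3)$, $(2,3)$, $(3,4)$, $(3,5)$ in this ranking. By mirror symmetry, assume it is $(w,3)$ with $w\in\{1,2\}$. Let $o$ put the other member of $\{1,2\}$ above everything, and $4$ above $5$ above $w$. Only $(w,3)$, $(3,4)$ and $(3,5)$ are left open, so the addition procedure keeps $(w,3)$. But the unique minimizer of $\mathrm{inv}$ ends in $345w$, and drops it.

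For (c), let $o$ consist of the two chains $623$ and $451$. We have $\mathrm{inv}(623451)=9$ and $\mathrm{inv}(451623)=8$, so $623451$ is not chosen. Now add six unmentioned items, lying between $3$ and $4$ in the prior. In any member of $[o]$, each new item is in at least one dropped comparison with each chain. It is in exactly two in total only if it follows all of $623$ and precedes all of $451$. Placing the new items there, in increasing order, costs $9+12=21$. Any ranking that orders the old items differently costs at least $4+18=22$, where $4$ counts the comparisons dropped inside the chains. So every chosen ranking now restricts to $623451$.

Finally, deciding whether some $u\in[o]$ has $\mathrm{inv}_\pi(u)\le k$, given a ranking $\pi$, an spo $o$ and an integer $k$, is NP-hard (Brandenburg, Gleißner, and Hofmeier 2013). In case 3, Lemma 6 reduces this problem to entailment. ∎

Thus, within R1–R5 and assuming P ≠ NP, the hypothesis that an agent ranks its comparisons need not be postulated. It follows from the agent being able to carry out its revisions efficiently.

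## 7 Revising Partial Orders

We now enlarge the class of priors, keeping the postulates as they are. A *two-level* prior divides the items into good and bad ones, places every good item above every bad one, and contains no other comparison. These are the simplest preferences with ties, and they already rule out efficient revision unless P = NP.

The two reductions below use standard constructions from scheduling (Lawler 1978; Lenstra and Rinnooy Kan 1978). What has to be shown is that one of them applies to every operator.

**Theorem 3.** *If $\triangleright$ is defined on all two-level priors and all inputs, and satisfies R1–R5, then its entailment problem is NP-hard.*

*Proof.* Suppose $u\preceq_\pi v$, where $u$ and $v$ have their good items in the same positions. Then $v=f(u)$ for an automorphism $f$ of $\pi$. By R4, $u\preceq_\pi f(u)\preceq_\pi f^2(u)\preceq_\pi\cdots$. Since $f$ has finite order, $u\sim_\pi v$.

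So $\preceq$ can be seen as a relation on words over $\{\mathsf g,\mathsf b\}$ with the same number of each letter. A cell is now $\mathsf{gb}$ (off) or $\mathsf{bg}$ (on), and a row is any concatenation of cells. Properties F1 and F2 hold as before. Taking the mirror image if necessary, we may assume $\mathtt{10}\preceq\mathtt{01}$, so Trade holds for any two disjoint cells. By Lemma 6 it suffices to show that finding a chosen ranking is NP-hard.

*Case 1: Bound holds.* The proof of Lemma 5 applies unchanged, so chosen rankings minimize $\mathrm{inv}_\pi$. Given a graph with $n$ vertices, make each vertex a bad item. For each edge, take two good items and let $o$ place them below both endpoints. For each vertex $x$, take $n-\deg(x)$ further good items and place them below $x$.

Suppose the vertices appear in the order given by a bijection $h$ to $\{1,\dots,n\}$. It is best to place each good item as early as possible, and the cost is then
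$$\sum_{\text{edges }xy}2\max(h(x),h(y))+\sum_x(n-\deg(x))\,h(x)=\sum_{\text{edges }xy}|h(x)-h(y)|+\frac{n^2(n+1)}2.$$
Minimizing the last sum is the NP-hard linear arrangement problem (Garey, Johnson, and Stockmeyer 1976).

*Case 2: Bound fails.* Then $\mathtt 1^M\mathtt 0\prec\mathtt 0^M\mathtt 1$ for every $M\ge0$. We claim that $u\prec v$ whenever $u$ has $\mathsf b$ at the last position where $u$ and $v$ differ.

Delete the common suffix. Write $u=u_1u_2$ and $v=v_1v_2$, where $u_2$ and $v_2$ are the shortest nonempty suffixes of equal length with equally many $\mathsf b$'s. Every shorter nonempty suffix of $u$ has more $\mathsf b$'s than the corresponding suffix of $v$. Hence $v_2$ arises from $u_2$ by moving $\mathsf b$'s to the left, i.e., by switching on one or more cells in succession. Let $u_2'$ be the result of the first switch, let $e$ be $u_1$ sorted, and let $M=\mathrm{inv}(u_1)$. By Trade, the case assumption and F1, respectively,
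$$u_1\,\mathtt 0^M u_2\;\preceq\;e\,\mathtt 1^Mu_2\;\prec\;e\,\mathtt 0^Mu_2'\;\preceq\;v_1\,\mathtt 0^Mv_2.$$
This proves the claim. So the chosen rankings, read from the bottom, are lexicographically greatest, with $\mathsf b$ counted as greater than $\mathsf g$.

Given a graph and an integer $k$, make the vertices good and the edges bad, and let $o$ place each edge above both its endpoints. From the bottom, an edge can be read only after its endpoints. Let
$$c=\mathsf g\cdot\mathsf{gb}\cdot\mathsf{gbb}\cdots\mathsf{gb}^{k-1}.$$
A reading that agrees with the first $i$ blocks of $c$ has used $i$ vertices and all $\binom i2$ edges among them, so it cannot continue with $\mathsf b$. Thus no reading first departs from $c$ by having $\mathsf b$ in place of $\mathsf g$. Some reading begins with $c$ if and only if the graph has a $k$-clique, and in that case every chosen reading does. A chosen ranking therefore decides the clique problem. ∎

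For arbitrary spos we can describe all operators, even when the agent has additional information about the items. Suppose each item has a *kind* from a set $K$, with infinitely many items of each kind. A kind may record, for instance, how important the item is. We weaken neutrality accordingly.

- **(R4′)** Postulate R4 holds for renamings that preserve kinds.

The *type* of a comparison is the ordered pair of the kinds of its items. A *weighting* assigns to each type a positive element of a totally ordered abelian group. The corresponding *weighted operator* returns all rankings in the input that minimize the total weight of the comparisons they drop from the prior.

The next theorem also covers operators that accept only spo inputs. For these we assume the conclusion of Lemma 2, i.e., that a faithful assignment exists. This is the usual strengthening of the AGM postulates in languages without disjunction (Delgrande, Peppas, and Woltran 2018). The assignment itself is not assumed to be neutral or independent.

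**Theorem 4.** *Let $\triangleright$ be defined on all spo priors, and either on all inputs or only on spo inputs. Then $\triangleright$ is induced by a faithful assignment and satisfies R4′ and R5 if and only if it is a weighted operator.*

*Proof.* ("⇐") Positive weights make the assignment faithful, and they depend only on kinds. The comparisons involving a settled item contribute the same weight to every ranking in the input.

("⇒") Say that $u$ is *chosen against* $v$ under $\pi$ if $u\in\pi\triangleright\mu$ and $v\in\mu$ for some permitted input $\mu$. It is *strictly* chosen if, moreover, $v\notin\pi\triangleright\mu$. These imply $u\preceq_\pi v$ and $u\prec_\pi v$, respectively.

Both relations persist when $u$ and $v$ are given a common prefix $x$ and suffix $y$ of new items, however the prior is extended. Indeed, $x\mu y$ is a permitted input in which the new items are settled, so R5 applies.

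*Step 1: two local moves.* By R2 on two items, swapping adjacent items that are incomparable in the prior gives an equivalent ranking. Also, $ab$ is strictly chosen against $ba$ when $(a,b)$ is in the prior.

Next, take the prior $\{(a,b),(c,d)\}$ on four items, with the two comparisons of the same type, and revise by $\{(b,c),(d,a)\}$. This input contains $dabc$, $bcda$, and four rankings equivalent to $dbac$. The latter four are not chosen, since $dabc\prec dbac$. Exchanging $a$ with $c$ and $b$ with $d$ preserves the prior and the input, and swaps the former two. So both are chosen. Moving incomparable items past each other, we obtain
$$x\,ba\,cd\,y\;\sim\;x\,ab\,dc\,y\tag{4}$$
in any context and under any extension of the prior.

*Step 2: only counts matter.* Let $D(u)$ be the vector that counts, by type, the comparisons of $\pi$ dropped by $u$. Suppose $D(u)=D(v)$. For each comparison dropped by $u$, extend the prior by a comparison of the same type between two new items, unrelated to all other items. Let $z$ list these pairs with all their comparisons kept, and $\bar z$ with all of them dropped.

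Fix $e\in[\pi]$, and sort $u$ into $e$ by swapping adjacent items that $e$ orders differently. Each swap either involves incomparable items or restores a dropped comparison, and each dropped comparison is restored exactly once. In the latter case, move an unused new pair of the same type next to it, apply (4), and move the pair back. This gives $uz\sim e\bar z$. In the same way $vz\sim e\bar z$, so $uz\sim vz$.

*Step 3: cancellation.* Let $S$ be the set of vectors $D(v)-D(u)$ with $u$ chosen against $v$ under some prior. Let $S'$ contain those arising from a strict choice. We claim that no finite sum of members of $S$, at least one of them in $S'$, is zero.

Otherwise, use R4′ to put the witnesses $(\pi_i,u_i,v_i)$ on disjoint sets of items. Take the union of the $\pi_i$ as prior, and let $u=u_1\cdots u_r$ and $v=v_1\cdots v_r$. Then $D(u)=D(v)$, so $uz\sim vz$ by Step 2. But replacing the $u_i$ by the $v_i$ one at a time gives $uz\prec vz$, a contradiction.

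*Step 4: weights.* Let $E$ be the rational vector space with basis $K\times K$. Let $Q$ be the cone of nonnegative rational combinations of $S$, and let $N=Q\cap(-Q)$. By Step 3, after clearing denominators, no member of $S'$ lies in $N$.

The image of $Q$ in $E/N$ is pointed, i.e., it contains no nonzero vector together with its negative. By Zorn's lemma it lies in a maximal pointed cone. Such a cone orders $E/N$ totally, since if it contained neither a vector nor its negative, that vector could be added. In this order, members of $S$ are nonnegative and members of $S'$ are positive.

Give each type its own image as weight. This is positive, as every basis vector lies in $S'$ by Step 1. A ranking in $\pi\triangleright\mu$ now weighs no more than any ranking in $\mu$, and strictly less than any that is not chosen. So $\triangleright$ is the weighted operator. ∎

With a single kind there is a single weight, which gives the following.

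**Corollary 2.** *The Kemeny operator is the only operator on all spo priors and all inputs that satisfies R1–R5.*

At the other extreme, if the items of a prior all have different kinds, its comparisons can be weighted freely. Distinct powers of two then reproduce the addition procedure for any strict ranking of them. In the setting of Theorem 4, revision therefore always rests on an attitude toward the comparisons themselves, but that attitude may let several minor comparisons outweigh a major one.

## 8 Conclusion

Neutrality and independence reduce the AGM operators on rankings to three cases: promotion on partial-order inputs, demotion on partial-order inputs, and minimization of the Kemeny distance. The first two are exactly the ones guided by comparisons and, unless P = NP, exactly the tractable ones. Allowing ties in the prior makes every operator hard, and allowing all partial orders leaves only the Kemeny operator.

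Some questions remain. Our proofs introduce auxiliary items, so they do not classify operators on one fixed finite set. Theorem 1 does not say how ties may be broken in its third case, or what happens on inputs other than spos in the first two. Finally, the proofs of Theorems 1–3 compare rankings by means of disjunctive inputs. Theorem 4 avoids this, and we do not know whether the trichotomy also holds for operators that are induced by a faithful assignment but accept only spo inputs.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50(2):510–530.

Brandenburg, F. J.; Gleißner, A.; and Hofmeier, A. 2013. Comparing and aggregating partial orders with Kendall tau distances. *Discrete Mathematics, Algorithms and Applications* 5(2). Also Technical Report MIP-1102, University of Passau, 2011.

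Can, B., and Storcken, T. 2013. A re-characterization of the Kemeny distance. GSBE Research Memorandum 009, Maastricht University.

Chomicki, J., and Song, J. 2005. Monotonic and nonmonotonic preference revision. In *IJCAI 2005 Multidisciplinary Workshop on Advances in Preference Handling*.

Dalal, M. 1988. Investigations into a theory of knowledge base revision. In *Proc. AAAI 1988*, 475–479.

Delgrande, J. P.; Peppas, P.; and Woltran, S. 2018. General belief revision. *Journal of the ACM* 65(5):29:1–29:34.

Deschamps, R., and Gevers, L. 1978. Leximin and utilitarian rules: A joint characterization. *Journal of Economic Theory* 17(2):143–163.

Dotsenko, V., and Khoroshkin, A. 2013. Shuffle algebras, homology, and consecutive pattern avoidance. *Algebra & Number Theory* 7(3):673–700.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3):237–267.

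Grüne-Yanoff, T., and Hansson, S. O. 2009. From belief revision to preference change. In *Preference Change: Approaches from Philosophy, Economics and Psychology*, 159–184. Springer.

Hansson, S. O. 1995. Changes in preference. *Theory and Decision* 38(1):1–28.

Haret, A., and Wallner, J. P. 2021. An AGM approach to revising preferences. arXiv:2112.14243.

Katsuno, H., and Mendelzon, A. O. 1991. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52(3):263–294.

Kemeny, J. G. 1959. Mathematics without numbers. *Daedalus* 88(4):577–591.

Krantz, D. H.; Luce, R. D.; Suppes, P.; and Tversky, A. 1971. *Foundations of Measurement, Volume I*. Academic Press.

Laffond, G.; Lainé, J.; and Sanver, M. R. 2020. Metrizable preferences over preferences. *Social Choice and Welfare* 55(1):177–191.

Lainé, J.; Ozkes, A. I.; and Sanver, R. 2016. Hyper-stable social welfare functions. *Social Choice and Welfare* 46:157–182.

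Lawler, E. L. 1978. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics* 2:75–90.

Lenstra, J. K., and Rinnooy Kan, A. H. G. 1978. Complexity of scheduling under precedence constraints. *Operations Research* 26(1):22–35.

Ma, J.; Benferhat, S.; and Liu, W. 2012. Revising partial pre-orders with partial pre-orders: A unit-based revision framework. In *Proc. KR 2012*, 633–637.

Scott, D. 1964. Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1(2):233–247.

Sen, A. K. 1977. Rational fools: A critique of the behavioral foundations of economic theory. *Philosophy & Public Affairs* 6(4):317–344.

Tideman, T. N. 1987. Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4(3):185–206.

Young, H. P. 1988. Condorcet's theory of voting. *American Political Science Review* 82(4):1231–1244.

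Young, H. P., and Levenglick, A. 1978. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics* 35(2):285–300.
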